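\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\MaxQP}{\textnormal{\textsc{MaxQP}}}
\newcommand{\UnitMaxQP}{\textnormal{\textsc{Unit MaxQP}}}
\newcommand{\MaxCut}{\textnormal{\textsc{MaxCut}}}
\newcommand{\MaxCorr}{\textnormal{\textsc{MaxCorr}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\Large\bf Approximating Minor-Free Quadratic Programs in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \MaxQP{} we are given a real $n\times n$ matrix $A$ with zero diagonal, and we seek a vector $x\in\{-1,1\}^n$ that maximizes $x^TAx$. Hermelin, Kellerhals, Niedermeier, and Pugatch gave a $(1-\eps)$-approximation in $O(n^2)$ time when the entries of $A$ lie in $\{-1,0,1\}$ and the graph of $A$ excludes a fixed minor $H$. They obtained linear time and arbitrary entries only when $H$ is an apex graph. The recent graph minor decomposition algorithm of Hajiaghayi and JafariRaviz lowers the quadratic bound to $n^{1+o(1)}$.

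We obtain linear time and arbitrary real entries for every $H$, and also for a much larger family of instances, which may be dense. The main tool is an elementary recursion on breadth-first layerings. All algorithms are deterministic. We prove the following.
\begin{compactitem}
\item \MaxQP{} has a $(1-\eps)$-approximation in $O(n+m)$ time whenever the sign pattern of $A$ excludes a fixed \emph{signed} minor. Here $m$ is the number of edges and $\eps$ is fixed.
\item On $H$-minor-free graphs the running time is $(1/\eps)^{O(1/\eps)}\cdot n$.
\item The same time suffices for a $(1-\eps)$-approximation of maximum correlation clustering, and of maximum-weight independent set, on $H$-minor-free graphs.
\end{compactitem}
\end{abstract}

\section{Introduction}

Let $A$ be a real symmetric $n\times n$ matrix with zero diagonal. The problem \MaxQP{}, so named by Charikar and Wirth~\cite{CW}, is to
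\begin{equation}\label{eq:qp}
\text{maximize}\quad \sum_{u<v}a_{u,v}x_ux_v \qquad\text{over } x\in\{-1,1\}^n .
\end{equation}
Its restriction to entries in $\{-1,0,1\}$ is called \UnitMaxQP{}. Three interpretations are relevant to this paper.
\begin{itemize}
\item \emph{Cuts:} If no entry is positive, then \eqref{eq:qp} is the weight of the edges crossing a cut minus the weight of the other edges. Approximating this difference is more demanding than approximating \MaxCut{}.
\item \emph{Clustering:} In \MaxCorr{} we partition $n$ items into any number of clusters. A pair $u,v$ earns $a_{u,v}$ if it shares a cluster and $-a_{u,v}$ otherwise. Allowing at most two clusters gives~\eqref{eq:qp}.
\item \emph{Spin systems:} The maximizers of \eqref{eq:qp} are the ground states of the Ising model with couplings $a_{u,v}$. External fields can be modeled by one additional spin.
\end{itemize}

The nonzero entries of $A$ form the edges of a graph $G$, and their signs make $G$ a \emph{signed graph}. The problem is solvable in polynomial time when $G$ is planar~\cite{Bieche}. It is NP-hard on \emph{apex} graphs, which have one vertex in addition to a planar graph~\cite{Barahona}.

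\subsection{Approximation schemes}

Semidefinite programming gives an approximation ratio of $\Omega(1/\lg n)$ in general~\cite{CW}, and $\Omega(1)$ on graphs of bounded chromatic number~\cite{AMMN}. No constant ratio above $11/13$ is possible in general unless P$=$NP~\cite{CW}, so an approximation scheme must use the structure of the instance. Bansal, Bravyi, and Terhal~\cite{BBT} gave a linear-time scheme for planar instances with external fields. Hermelin, Kellerhals, Niedermeier, and Pugatch treated excluded minors.

\begin{theorem}[{\cite[Theorems 6 and 7]{HKNP}}]\label{thm:source}
Fix a graph $H$ and $\eps>0$. On $H$-minor-free graphs, \UnitMaxQP{} has a $(1-\eps)$-approximation in $O(n^2)$ time. If $H$ is an apex graph, then \MaxQP{} has one in $O(n)$ time.
\end{theorem}

The first part relies on the following extension of Baker's technique~\cite{Baker}. It is due to Demaine, Hajiaghayi, and Kawarabayashi, and builds on DeVos \emph{et al.}~\cite{DeVos}.

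\begin{theorem}[{\cite[Theorem 3.1]{DHK05}}]\label{thm:dhk}
Fix a graph $H$. Given an $H$-minor-free graph $G$ and an integer $k\ge2$, one can partition its vertices in polynomial time into $V_1,\dots,V_k$ so that every $G-V_i$ has treewidth $O(k)$. The hidden constant depends only on $H$.
\end{theorem}

The bottleneck in finding this partition is the Robertson--Seymour decomposition. Grohe, Kawarabayashi, and Reed~\cite{GKR} compute it in $O(n^2)$ time, and Hajiaghayi and JafariRaviz~\cite{HJ} recently achieved $n^{1+o(1)}$. Their bound carries over to Theorem~\ref{thm:source}, and to our knowledge it is the best available for general $H$. Dvo\v{r}\'ak~\cite{Dvorak} showed that Baker-type schemes can avoid the decomposition. His method uses up to $n$ breadth-first searches and takes $O(n^2)$ time.

Parity information allows one to go beyond sparse graphs. Demaine \emph{et al.}~\cite{DHK10} decomposed graphs that exclude an \emph{odd} minor into minor-free and almost bipartite parts. Their decomposition can be found in $O(n^4)$ time~\cite{Tazari}, and Jaffke \emph{et al.}~\cite{JMST} solved weighted \MaxCut{} when all parts are almost bipartite.

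\subsection{Our results}

We give deterministic linear-time schemes in all these settings. Arithmetic operations and comparisons on weights have unit cost. Hidden constants, including those in exponents, may depend on the excluded minor but not on the accuracy parameters.

\subsubsection{Instances excluding a signed minor}

\emph{Switching} at a vertex reverses the signs of its incident edges. This amounts to the substitution $x_v\mapsto-x_v$. A \emph{signed minor} is obtained by switching, deleting vertices or edges, and contracting positive edges. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix a simple signed graph $\Sigma$. For $0<\eps\le1/2$, \MaxQP{} with arbitrary real weights can be approximated within $1-\eps$ in $2^{(1/\eps)^{O(1)}}\cdot(n+m)$ time on $m$-edge instances that exclude $\Sigma$ as a signed minor.
\end{theorem}

For fixed $\eps$ this contains both parts of Theorem~\ref{thm:source}, since an $H$-minor-free graph excludes every signing of $H$. It also covers the cut interpretation on odd-minor-free graphs, and ferromagnets on arbitrary graphs with a bounded number of arbitrarily coupled extra spins. Among classes of simple signed graphs closed under signed minors, the only one left out is the class of all signed graphs, where no scheme exists unless P$=$NP.

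One would expect the decompositions of~\cite{DHK05,DHK10} to yield polynomial-time schemes for such instances, given a suitable lower bound on the optimum. The main point of Theorem~\ref{thm:main} is the linear running time. Its proof uses no structure theorem.

\subsubsection{Graphs excluding a minor}

For ordinary minors we obtain a better dependence on $\eps$.

\begin{theorem}\label{thm:minor}
Fix a graph $H$. For $0<\eps\le1/2$, \MaxQP{} with arbitrary real weights can be approximated within $1-\eps$ in $(1/\eps)^{O(1/\eps)}\cdot n$ time on $H$-minor-free graphs.
\end{theorem}

The dependence implicit in Theorem~\ref{thm:source} is $2^{O(1/\eps)}$, so we pay a factor $\lg(1/\eps)$ in the exponent for linear time. Theorem~\ref{thm:minor} follows from a weighted, linear-time substitute for Theorem~\ref{thm:dhk}.

\begin{theorem}\label{thm:deletion}
Fix a graph $H$. Given an $H$-minor-free graph $G=(V,E)$, weights $\mu:V\to\mathbb R_{\ge0}$, and an integer $p\ge2$, one can compute in $p^{O(p)}\cdot n$ time a set $X\subseteq V$ such that $\mu(X)\le\mu(V)/p$ and $G-X$ has treewidth $O(p)$.
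\end{theorem}

\subsubsection{Clustering and independent sets}

For \MaxCorr{} on $H$-minor-free graphs, Hermelin \emph{et al.}~\cite{HKNP} obtained the ratio $1/3-\eps$ in $O(n^2)$ time. Theorem~\ref{thm:deletion} improves both the ratio and the time.

\begin{corollary}\label{cor:corr}
Fix a graph $H$. For $0<\eps\le1/2$, weighted \MaxCorr{} and maximum-weight independent set can be approximated within $1-\eps$ in $(1/\eps)^{O(1/\eps)}\cdot n$ time on $H$-minor-free graphs.
\end{corollary}

\subsubsection{Relation to earlier techniques}

From Dvo\v{r}\'ak's Baker game~\cite{Dvorak} we take the alternation of layerings with vertex removals, the elimination of shortest paths, and the idea of treating consecutive layers one after another. Nested breadth-first balls serve as branch sets in the work of Klein, Plotkin, and Rao~\cite{KPR}. Hitting all connected subgraphs that meet several prescribed sets is a device of Illingworth, Scott, and Wood~\cite{ISW}. The alternative between paths of a prescribed parity and a bipartite block goes back to Geelen \emph{et al.}~\cite{GGRSV}, and our dynamic program follows the pattern of~\cite{DHK10,JMST}.

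The central new step is the induction in Lemma~\ref{lem:recursion}. It needs no precomputed ordering or partition, and it visits each edge a bounded number of times. Lemma~\ref{lem:parity} adapts it to signs. Lemma~\ref{lem:pieces} lets us apply Theorem~\ref{thm:dhk} only to graphs whose size does not depend on $n$.

\section{Preliminaries}

An instance is a simple graph $G=(V,E)$ with $n$ vertices, $m\ge1$ edges, and nonzero edge weights $a_{u,v}$. We write $\val_x(G)$ for the objective in \eqref{eq:qp} and $\opt(G)$ for its maximum. For $F\subseteq E$ let $w(F)=\sum_{uv\in F}|a_{u,v}|$, and put $W=w(E)$.

For $C\subseteq V$, let $E(C)$ be the edge set of $G[C]$, let $\|C\|=|C|+|E(C)|$, and let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$. A \emph{layering} of $G[C]$ is a partition $L_0,L_1,\dots$ of $C$ in which every edge lies inside one layer or between consecutive layers. Breadth-first search (BFS) produces one in linear time. We use the standard notions of block, tree decomposition, and treewidth.

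An edge $uv$ is \emph{good} under $x$ if $a_{u,v}x_ux_v>0$, and \emph{bad} otherwise. A set $U\subseteq V$ is \emph{balanced} if some assignment makes all of $E(U)$ good. Every tree has an assignment that makes all its edges good. The \emph{sign} of a path or cycle is the product of the signs of its edges.

A \emph{frustrated $K_h$-model} consists of $h$ vertex-disjoint trees in $G$ and an assignment to their vertices, such that all tree edges are good and every two trees are joined by a bad edge. In particular, such a model gives a $K_h$ minor.

\subsection{Basic tools}

\begin{lemma}\label{lem:model}
Let $\Sigma$ be a simple signed graph and let $h\ge|V(\Sigma)|+|E(\Sigma)|$. If $G$ has a frustrated $K_h$-model, then $\Sigma$ is a signed minor of $G$.
\end{lemma}
\begin{proof}
Switch at all vertices of value $-1$ in the model. Good edges become positive and bad edges become negative. Keep only the trees and one bad edge for each pair of trees, and contract the trees. This gives $K_h$ with all edges negative. It contains a copy of the graph obtained from $\Sigma$ by subdividing every positive edge once. At each subdivision vertex, switch and then contract one of the two incident edges. The result is $\Sigma$.
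\end{proof}

To turn additive errors into relative errors, we need lower bounds on the optimum.

\begin{lemma}\label{lem:lower}
\begin{compactenum}[(a)]
\item If $U_1,\dots,U_t$ are disjoint balanced sets, then $\opt(G)\ge\sum_i w(E(U_i))$.
\item If $F\subseteq E$ is a forest, then $\opt(G)\ge w(F)^2/(4W)$.
\end{compactenum}
\end{lemma}
\begin{proof}
For (a), make each $E(U_i)$ good, and multiply the assignment on each $U_i$ by an independent uniform sign. Give all other vertices independent uniform values. Every edge outside $\bigcup_iE(U_i)$ has expected contribution zero.

For (b), put $\lambda=w(F)/(2W)\le1/2$. Root the trees of $(V,F)$ and give the roots independent uniform values. For a child $v$ of $u$, set $x_v=\sgn(a_{u,v})x_u\xi_v$, where the $\xi_v$ are independent signs of mean $\lambda$. An edge $uv\in F$ contributes $\lambda|a_{u,v}|$ in expectation. The ends of any other edge lie in different trees or are at distance at least two in $F$, so $|\mathbb E[x_ux_v]|\le\lambda^2$. The expected value is therefore at least $\lambda w(F)-\lambda^2W=w(F)^2/(4W)$.
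\end{proof}

A balanced instance with linear terms is a minimum cut problem. We only need an additive approximation, which the standard subgradient method gives in linear time. The proof is in Appendix~\ref{app:fields}.

\begin{lemma}\label{lem:fields}
Suppose that $V$ is balanced. Given $b\in\mathbb R^V$ and an integer $s\ge1$, one can maximize $\val_x(G)+\sum_u b_ux_u$ over $x\in\{-1,1\}^V$ up to an additive error of $6W/s$ in $O(s^2(n+m))$ time.
\end{lemma}

\section{Layering-Based Algorithms}\label{sec:peeling}

This section proves Theorem~\ref{thm:main}. Fix an integer $h\ge2$ and vertex weights $\mu:V\to\mathbb R_{\ge0}$. We first describe a way of taking a graph apart. We then show that it can be done cheaply when there is no frustrated $K_h$-model, and finally we use it to solve \MaxQP{}.

\subsection{Peelings}

We remove the vertices of $G$ in a sequence of moves. At any time, the \emph{current components} are the vertex sets of the components of the graph induced by the remaining vertices. A \emph{move} $(C,Y)$ removes a nonempty subset $Y$ of a current component $C$. Each move has one of three types.
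\begin{compactitem}
\item In a \emph{discard move}, $Y$ is arbitrary.
\item In a \emph{vertex move}, $|Y|=1$.
\item In a \emph{block move}, $Y$ is balanced and every component of $G[C\setminus Y]$ has at most one neighbor in $Y$.
\end{compactitem}
The move \emph{affects} all vertices of $C$. The \emph{depth} of a sequence of moves is the largest number of its moves that affect one vertex. Its \emph{cost} is the $\mu$-weight of the discarded vertices. A \emph{peeling} is a sequence of moves that removes all of $V$. We keep adjacency lists for each current component, so a move on $C$ takes $O(\|C\|)$ time.

The moves of a peeling form a rooted forest, in which the children of $(C,Y)$ are the moves made on the components of $G[C\setminus Y]$. Let $X$ be the set of all discarded vertices, and put $\partial C=N(C)\setminus X$.

\begin{lemma}\label{lem:boundary}
In a peeling of depth $d$, every move $(C,Y)$ satisfies $|\partial C|\le d$, and every child $(C',Y')$ satisfies $\partial C'\subseteq\partial C\cup(Y\setminus X)$.
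\end{lemma}
\begin{proof}
We have $N(C')\subseteq N(C)\cup Y$, which gives the second claim. By induction, each vertex of $N(C)$ is removed by a proper ancestor $(C_0,Y_0)$ of $(C,Y)$. There are fewer than $d$ such ancestors, and each contributes at most one vertex to $\partial C$. For a block move this holds because $C$ lies within one component of $G[C_0\setminus Y_0]$.
\end{proof}

A set $Y\subseteq R$ is \emph{thin in $R$} if $G[R]$ has a layering with at most two vertices of $Y$ in each layer. A thin set is always given together with such a layering. Thin sets may be large, but they can be removed with small depth.

\begin{lemma}\label{lem:thin}
Let $Y$ be thin in $R$, and suppose that every current component meeting $R$ is contained in $R$. For an integer $q\ge2$, all remaining vertices of $Y$ can be removed by discard and vertex moves inside $R$, with cost at most $\mu(R)/q$ and depth at most $2q$, in $O(q\|R\|)$ time.
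\end{lemma}
\begin{proof}
Choose the residue class of layers modulo $q$ of least weight, and discard its remaining vertices. This takes at most one move per component. Each resulting component lies in $q-1$ consecutive layers, so it contains at most $2(q-1)$ vertices of $Y$. Remove these by vertex moves.
\end{proof}

\subsection{Paths of Both Signs}

To build a frustrated model we need paths of a prescribed sign. Such a path need not be a shortest path. The next lemma finds one inside three thin sets, unless a block move is available.

\begin{lemma}\label{lem:parity}
Let $Q$ be a current component that meets two sets $S$ and $S'$. In $O(\|Q\|)$ time one can find one of the following.
\begin{compactenum}[(i)]
\item A block move $(Q,U)$ with $Q\cap(S\cup S')\subseteq U$.
\item Sets $Y_1,Y_2$ thin in $Q$ and a set $Y_3$ thin in $Q\setminus(Y_1\cup Y_2)$ with this property: for some $u\in S$ and $v\in S'$, the graph $G[Y_1\cup Y_2\cup Y_3]$ contains $u$--$v$ paths of both signs.
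\end{compactenum}
\end{lemma}
\begin{proof}
Form $Q^+$ from $G[Q]$ by adding a vertex $\alpha$ adjacent to $S\cap Q$, a vertex $\beta$ adjacent to $S'\cap Q$, and the edge $\alpha\beta$. Let $K$ be the block of $Q^+$ that contains $\alpha\beta$, and put $U=V(K)\setminus\{\alpha,\beta\}$. Since $G[Q]$ is connected, every vertex of $Q\cap(S\cup S')$ lies on a cycle through $\alpha\beta$. Hence these vertices belong to $U$, and $K$ is $2$-connected. By maximality of $K$, each component of $G[Q\setminus U]$ has at most one neighbor in $U$. In particular, a path of $G[Q]$ with both ends in $U$ stays in $U$.

Run BFS in $G[Q]$ from a vertex of $U$. The BFS tree restricts to a spanning tree of $G[U]$. Choose an assignment that makes the tree edges good. If all of $E(U)$ is good, then (i) holds. Otherwise a bad edge closes, with the tree, a cycle $Z$ in $G[U]$. This cycle has exactly one bad edge, so its sign is negative. It has at most two vertices in each BFS layer, so $Y_1=V(Z)$ is thin in $Q$.

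Let $P$ be a shortest path in $G[Q]$ from $S\cap Q$ to $Y_1$, and put $Y_2=V(P)$. BFS from the first vertex of $P$ shows that $Y_2$ is thin in $Q$. Obtain $Q^*$ from $Q^+$ by contracting each component of $G[Q\setminus(Y_1\cup Y_2)]$ to one vertex.

We claim that no vertex $z$ meets all paths from $\{\alpha,\beta\}$ to $Y_1$ in $Q^*$. Such a vertex would lie on the path $\alpha P$, so it would not be a contracted vertex. But $K-z$ is connected and meets both $\{\alpha,\beta\}$ and $Y_1$. A path between these sets in $K-z$ maps to a walk in $Q^*-z$, which proves the claim.

By Menger's theorem, $Q^*$ has two disjoint paths to $Y_1$, one from $\alpha$ and one from $\beta$, each meeting $Y_1$ only in its last vertex. Two augmenting-path searches find them in linear time. No two contracted vertices are adjacent. We may therefore replace each contracted vertex on these paths by a shortest path inside its component, from a neighbor of the preceding vertex to a neighbor of the following one. Let $Y_3$ consist of the vertices of all replacement paths.

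Each component of $G[Q\setminus(Y_1\cup Y_2)]$ contains at most one replacement path. Run BFS in the component from the first vertex of that path, or from any vertex if there is none. Concatenating these layerings shows that $Y_3$ is thin in $Q\setminus(Y_1\cup Y_2)$.

After dropping $\alpha$ and $\beta$, we have disjoint paths from some $u\in S$ and some $v\in S'$ to two distinct vertices of $Z$. Either arc of $Z$ completes them to a $u$--$v$ path. The two arcs have opposite signs because $Z$ is negative. Thus (ii) holds.
\end{proof}

\subsection{Computing a Peeling}

A \emph{frame of order $j$} for a current component $C$ is a list $S_1,\dots,S_j$ of vertex sets with the following property. There are pairwise disjoint nonempty sets $B_1,\dots,B_j\subseteq V\setminus C$ such that each $G[B_i]$ is connected and each vertex of $S_i$ has a neighbor in $B_i$. The sets $B_i$ live in the original graph, so they may contain removed vertices. They are used only in the analysis.

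A frame for $C$ is also a frame for every later component inside $C$. Such a component is \emph{full} if it meets each of $S_1,\dots,S_j$. When $j=0$, every component is full. Define
\[
D_j(p)=2h^4\,(4p)^{2^{h-j+1}-1}\qquad(0\le j\le h).
\]

\begin{lemma}\label{lem:recursion}
Suppose that $G$ has no frustrated $K_h$-model. Let $C$ be a current component with a frame of order $j\le h$, and let $p\ge2$ be an integer. In $O(D_j(p)\|C\|)$ time one can make moves inside $C$, with cost at most $\mu(C)/p$ and depth at most $D_j(p)$, after which no current component inside $C$ is full. If $G$ is $K_h$-minor-free, this can be done without block moves.
\end{lemma}
\begin{proof}
We use downward induction on $j$.

\medskip\noindent\emph{The case $j=h$.}
Put $q=3\binom h2p$. We run one phase for each pair $1\le a<b\le h$. In this phase, apply Lemma~\ref{lem:parity} with the sets $S_a,S_b$ to every component $Q\subseteq C$ that is full when the phase begins. In outcome (i), make the block move. In outcome (ii), remove $Y_1$, then $Y_2$, and then $Y_3$, using Lemma~\ref{lem:thin} with parameter $q$.

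A phase has cost at most $3\mu(C)/q$ and depth at most $6q$, and it takes $O(q\|C\|)$ time. The total cost is at most $\mu(C)/p$, and the total depth is at most $18\binom h2^2p\le D_h(p)$.

Suppose that a full component $Q_0$ remains. At the start of phase $(a,b)$, the component $Q_{ab}\supseteq Q_0$ was full. Outcome (i) would have removed all of $S_a\cap Q_{ab}$, so outcome (ii) occurred. Let $Y_{ab}\subseteq Q_{ab}$ be the union of its three sets. All of $Y_{ab}$ was present before this phase and none of it afterwards. Hence the sets $Y_{ab}$ are pairwise disjoint. They lie in $C$, so they also avoid $B_1,\dots,B_h$.

Take a spanning tree $T_a$ of each $G[B_a]$, with an assignment that makes its edges good. For $a<b$, let $u\in S_a$ and $v\in S_b$ be joined by paths of both signs in $G[Y_{ab}]$. Choose a neighbor $u'\in B_a$ of $u$ and a neighbor $v'\in B_b$ of $v$. Extend $T_a$ by the edge $u'u$ and one of the two paths, and extend the assignment so that the new edges are good. The two paths give opposite values to $v$. We choose the one that makes $vv'$ bad. Doing this for all pairs produces a frustrated $K_h$-model, a contradiction.

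If $G$ is $K_h$-minor-free, we do not use Lemma~\ref{lem:parity}. Instead we remove one shortest $S_a$--$S_b$ path of $G[Q]$, which is thin in $Q$. If a full component remained, these disjoint paths and the sets $B_i$ would give a $K_h$ minor.

\medskip\noindent\emph{The case $j<h$.}
Put $q=2p$ and run the following procedure. Fullness in it always refers to $S_1,\dots,S_j$.

\begin{quote}
\textsc{Algorithm Sweep}:
\begin{compactenum}
\item Compute the BFS layers $L_0,L_1,\dots$ of $G[C]$ from any vertex. Remove that vertex by a vertex move.
\item Choose a residue $\rho$ modulo $q$ whose layers have least weight, and discard their remaining vertices. A \emph{slab} is a maximal interval of indices $i\ge1$ with $i\not\equiv\rho\pmod q$. Every current component in $C$ now lies in the layers of one slab.
\item For $t=1,\dots,q-1$, treat each component $Q\subseteq C$ that is full at the start of round $t$ as follows. Let $\ell$ be the first index of its slab, and let $i=\ell+t-1$. If $Q$ meets $L_i$, apply the induction hypothesis to $Q$, with the frame $S_1,\dots,S_j,L_i$ and the parameter $q^2$.
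\end{compactenum}
\end{quote}

The invariant is that, at the start of round $t$, a full component in a slab with first index $\ell$ meets only layers of index at least $\ell+t-1$. This is clear for $t=1$.

Assume it for $t$, and consider a recursive call on $Q$. The set $B_{j+1}=L_0\cup\dots\cup L_{i-1}$ is nonempty and connected in $G$, and every vertex of $L_i$ has a neighbor in it. It avoids $B_1,\dots,B_j$ because it lies in $C$. It avoids $Q$ by the invariant. So $S_1,\dots,S_j,L_i$ is indeed a frame for $Q$. After the call, every component inside $Q$ that meets all of $S_1,\dots,S_j$ misses $L_i$. A full component on which no call was made already missed its layer $L_i$. This proves the invariant for $t+1$. A slab has at most $q-1$ indices, so no full component is left after the last round.

Step 2 costs at most $\mu(C)/q$. The calls in one round act on disjoint components, so a round costs at most $\mu(C)/q^2$. The total cost is at most $2\mu(C)/q=\mu(C)/p$. The depth is at most
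\[
2+(q-1)D_{j+1}(q^2)\le qD_{j+1}(q^2)=2p\cdot2h^4(4p)^{2^{h-j+1}-2}\le D_j(p).
\]
Each vertex stores its layer index for each of the at most $h$ active levels of the recursion. A round therefore takes $O(\|C\|)$ time apart from its recursive calls, which take $O(D_{j+1}(q^2)\|C\|)$ time together. The time bound follows from the same inequality, as the recursion has only $h+1$ levels.
\end{proof}

Applying Lemma~\ref{lem:recursion} with $j=0$ to each component of $G$ gives the following.

\begin{lemma}\label{lem:peeling}
If $G$ has no frustrated $K_h$-model and $p\ge2$, then a peeling of cost at most $\mu(V)/p$ and depth at most $D_0(p)=p^{O(1)}$ can be computed in $p^{O(1)}(n+m)$ time. If $G$ is $K_h$-minor-free, block moves can be avoided.
\end{lemma}

\subsection{From Peelings to Solutions}

In this subsection $\mu(v)$ is the total absolute weight of the edges at $v$. Thus $\mu(V)=2W$, and the edges meeting a set $X$ have total absolute weight at most $\mu(X)$. If $\val_x(G-X)\ge\opt(G-X)-\eta$, then every extension of $x$ to $V$ satisfies
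\begin{equation}\label{eq:extend}
\val_x(G)\ge\opt(G-X)-\eta-\mu(X)\ge\opt(G)-\eta-2\mu(X).
\end{equation}
Our instances need not be sparse. Still, one peeling with a fixed parameter shows that the optimum is a constant fraction of $W$.

\begin{lemma}\label{lem:opt}
There is a constant $c_h>0$ such that $\opt(G)\ge c_hW$ whenever $G$ has no frustrated $K_h$-model.
\end{lemma}
\begin{proof}
Take the peeling of Lemma~\ref{lem:peeling} with $p=4$, and put $d=D_0(4)$. The edges of $G-X$ have weight at least $W/2$. For each of them, either one block move removes both ends, or the ends are removed by different moves. If the edges of the first kind have weight at least $W/4$, then $\opt(G)\ge W/4$ by Lemma~\ref{lem:lower}(a).

Otherwise the edges of the second kind have weight at least $W/4$. Direct each towards the end that is removed earlier. If $v$ is removed by $(C,Y)$, then its out-neighbors lie in $\partial C$, so there are at most $d$ of them. Let every vertex with an outgoing edge select a heaviest one. The orientation is acyclic, so the selected edges form a forest. Its weight is at least $W/(4d)$, and Lemma~\ref{lem:lower}(b) gives $\opt(G)\ge W/(64d^2)$. Hence $c_h=1/(64d^2)$ works.
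\end{proof}

\begin{lemma}\label{lem:dp}
Given a peeling of depth $d$ with discarded set $X$, and an integer $s\ge1$, one can find in $2^{O(d)}s^2(n+m)$ time an assignment $x$ with $\val_x(G-X)\ge\opt(G-X)-6W/s$.
\end{lemma}
\begin{proof}
For a move $(C,Y)$, let $E_C$ be the set of edges of $G-X$ with an end in $C$. For $y\in\{-1,1\}^{\partial C}$, let $f(C,y)$ be the largest total contribution of $E_C$ over all extensions of $y$ to $C\setminus X$. Working bottom-up, we compute the value $\tilde f(C,y)$ of some extension, such that
\begin{equation}\label{eq:dp}
\tilde f(C,y)\ge f(C,y)-6w(E(C))/s .
\end{equation}

The set $E_C$ is the disjoint union of $E(Y\setminus X)$, the edges between $Y\setminus X$ and $\partial C$, and the sets $E_{C'}$ of the children. Fix $y$. For an assignment $x$ to $Y\setminus X$, define
\[
\Phi(x)=\val_x(G[Y\setminus X])+\sum_{u\in Y\setminus X}\ \sum_{v\in\partial C}a_{u,v}x_uy_v+\sum_{C'}\tilde f\bigl(C',(x\cup y)|_{\partial C'}\bigr).
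\]
This is well defined by Lemma~\ref{lem:boundary}. With $f$ in place of $\tilde f$, its maximum would be exactly $f(C,y)$.

For a discard or vertex move there are at most two assignments $x$, and we maximize $\Phi$ exactly. For a block move, each term of the last sum depends on at most one variable $x_u$. Every function of one sign is affine, so $\Phi(x)=\val_x(G[Y])+\sum_ub_ux_u+\text{const}$. As $Y$ is balanced, Lemma~\ref{lem:fields} maximizes $\Phi$ up to an error of $6w(E(Y))/s$. In both cases we store the chosen $x$ and set $\tilde f(C,y)=\Phi(x)$. The sets $E(Y)$ and $E(C')$ are disjoint subsets of $E(C)$, so \eqref{eq:dp} follows by induction. At the roots we have $\partial C=\emptyset$, and following the stored choices downwards gives the required assignment.

There are at most $n$ moves, and the sets $\partial C$ can be computed bottom-up in $O(d(n+m))$ time. A move has at most $2^d$ table entries. Each entry takes $O(d+s^2)$ time per vertex of $Y$, per edge meeting $Y$, and per child. Summing over the moves gives the time bound.
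\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:model}, $G$ has no frustrated $K_h$-model for some $h\ge2$ that depends only on $\Sigma$. Put $p=\lceil10/(c_h\eps)\rceil$. Compute a peeling by Lemma~\ref{lem:peeling}, apply Lemma~\ref{lem:dp} with $s=p$, and extend the result to $X$ arbitrarily. Since $\mu(X)\le2W/p$, inequality \eqref{eq:extend} and Lemma~\ref{lem:opt} give
\[
\val_x(G)\ge\opt(G)-10W/p\ge\opt(G)-\eps c_hW\ge(1-\eps)\opt(G).
\]
The depth is $p^{O(1)}$, so the running time is $2^{(1/\eps)^{O(1)}}(n+m)$.
\end{proof}

\section{Algorithms Based on Small Pieces}

We now prove Theorems~\ref{thm:minor} and~\ref{thm:deletion} and Corollary~\ref{cor:corr}. Throughout this section $G$ is $K_h$-minor-free, where $h=\max\{3,|V(H)|\}$, and $\mu$ is again arbitrary. There is an integer $\kappa=\kappa(h)$ such that every simple $K_h$-minor-free graph has at most $\kappa$ times as many edges as vertices~\cite{Kostochka}. In particular, $m=O(n)$.

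\subsection{Pieces of bounded size}

We first refine a peeling into pieces of bounded size that are attached to each other through fewer than $h$ vertices. As in the work of Dvo\v{r}\'ak and Sereni~\cite{DS}, we delete periodic levels of an auxiliary partition.

\begin{lemma}\label{lem:pieces}
For an integer $q\ge2$, one can compute in $q^{O(1)}n$ time a set $X'$ with $\mu(X')\le2\mu(V)/q$, a partition of $V\setminus X'$ into \emph{pieces}, a rooted forest on the pieces, and a set $A_P\subseteq V\setminus(X'\cup P)$ for each piece $P$, such that:
\begin{compactenum}[(a)]
\item $|P|\le q^{O(q)}$ and $|A_P|<h$, and $A_P=\emptyset$ if $P$ is a root;
\item every edge of $G-X'$ has, for some piece $P$, one end in $P$ and the other in $P\cup A_P$;
\item $A_{P'}\subseteq P\cup A_P$ for every child $P'$ of $P$;
\item adding to $G[P]$ one new vertex $y_{P'}$ with neighborhood $A_{P'}\cap P$ for each child $P'$ gives a minor of $G$.
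\end{compactenum}
\end{lemma}
\begin{proof}
Take a peeling without block moves from Lemma~\ref{lem:peeling}, with parameter $q$. Let $X_1$ be its discarded set, and put $d=D_0(q)$ and $G'=G-X_1$. Neighborhoods in this proof are taken in $G'$.

\medskip\noindent\emph{An elimination forest.}
In each component of $G'$, take as root the vertex that the peeling removes first. Delete it and recurse on the resulting components to obtain its children. This gives a rooted forest $T$ on $V(G')$. Let $T_v$ consist of $v$ and its descendants. Each $T_v$ is connected in $G'$, and every edge of $G'$ joins a vertex to one of its ancestors. Hence $N(T_v)$ consists of proper ancestors of $v$.

Just before the peeling removes $u$, all of $T_u$ is present, so that vertex move affects all of $T_u$. It follows that a path from a root of $T$ has at most $d$ vertices. The forest and all sets $N(T_v)$ can be computed in $O(dn)$ time.

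We use the following fact twice.
\begin{quote}
$(*)$ If $|R|\le d$, then at most $hd^h$ pairwise disjoint connected sets outside $R$ can each have $h$ or more neighbors in $R$.
\end{quote}
Otherwise $h$ of these sets have $h$ common neighbors. This gives a $K_{h,h}$ minor, and hence a $K_h$ minor.

\medskip\noindent\emph{Cells.}
For a vertex $r$, define
\[
\cell(r)=\{r\}\cup\{v\in T_r: |N(T_v)\setminus T_r|\ge h\}.
\]
This set is closed under taking ancestors inside $T_r$, so it is a subtree with root $r$. The sets $T_v$ at its leaves are disjoint. By $(*)$ with $R=N(T_r)$, it has at most $hd^h$ leaves, and hence at most $hd^{h+1}$ vertices.

We partition $V(G')$ into cells from the top down. The cells of the roots have level $0$. If a vertex $r'\notin\cell(r)$ has its parent in an already chosen cell $\cell(r)$, then $\cell(r')$ is a \emph{child} of $\cell(r)$, and its level is larger by one. The neighbors of $T_{r'}$ inside $T_r$ are proper ancestors of $r'$, so they lie in $\cell(r)$. Since $r'\notin\cell(r)$, we obtain
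\begin{equation}\label{eq:shield}
|N(T_{r'})\setminus\cell(r)|<h .
\end{equation}
Choose the residue class of levels modulo $q$ of least weight. Let $X_2$ be the union of its cells, and put $X'=X_1\cup X_2$. Then $\mu(X')\le2\mu(V)/q$.

\medskip\noindent\emph{Pieces.}
Call a surviving cell $\cell(r)$ a \emph{leader} if $|N(T_r)\setminus X_2|<h$. A surviving cell of level $0$ is a leader. By \eqref{eq:shield}, so is every child of a deleted cell. Every surviving non-leader therefore has a surviving parent, and we merge it with that parent. The resulting sets are the pieces. Each piece $P$ contains exactly one leader $\cell(r)$ and is a subtree of $T$ with root $r$. We put $A_P=N(T_r)\setminus X_2$.

A non-leader $\cell(r')$ has $|N(T_{r'})|\ge h$. Apply $(*)$ with $R$ the path from a root to a vertex $u$. It shows that at most $hd^h$ children $r'$ of $u$ have this property. So a cell has at most $h^2d^{2h+1}$ non-leader children. A piece spans fewer than $q$ levels, so its size is $d^{O(q)}=q^{O(q)}$.

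Let $P'$ be a piece with root $r'$. If $r'$ has no proper ancestor outside $X_2$, then $A_{P'}=\emptyset$, and we make $P'$ a root. Otherwise let $z$ be the nearest such ancestor. The parent of $P'$ is the piece $P$ that contains $z$. Let $r$ be its root.

Part (a) has been shown. For (b), let an edge join $v\in P$ to an ancestor $u\notin X_2$. Then $u\in P$ if $u\in T_r$, and $u\in A_P$ otherwise. For (c), every vertex of $A_{P'}$ is $z$ or an ancestor of $z$. If it lies in $T_r$, then it lies in $P$. Otherwise it lies in $A_P$, since it has a neighbor in $T_{r'}\subseteq T_r$.

For (d), the set $T_{r'}$ of a child $P'$ is disjoint from $P$, because $P$ is a subtree with root $r$ and $r'\in T_r\setminus P$. The sets of two different children are also disjoint. Indeed, if $r'$ were a proper ancestor of the root $r''$ of another child, then the nearest surviving proper ancestor of $r''$ would lie in $T_{r'}$, and so not in $P$. Contracting each connected set $T_{r'}$ to a vertex gives the required minor.

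Once the sets $N(T_v)$ are known, the cells and pieces are found in $O(dn)$ time.
\end{proof}

\subsection{Treewidth within a piece}

The \emph{torso} of a piece $P$ is obtained from $G[P]$ by making $A_{P'}\cap P$ a clique for each child $P'$. It need not be $K_h$-minor-free. We apply Theorem~\ref{thm:dhk} to a subgraph of the minor in Lemma~\ref{lem:pieces}(d) instead. The result is transferred to the torso through an orientation of bounded out-degree, as in Dvo\v{r}\'ak and Lahiri~\cite{DL}.

\begin{lemma}\label{lem:torso}
For each piece $P$ one can find $Z_P\subseteq P$ such that $\mu(Z_P)\le\mu(P)/q$ and deleting $Z_P$ from the torso leaves treewidth $O(q)$. The total time for all pieces is $q^{O(q)}n$.
\end{lemma}
\begin{proof}
For each torso edge not in $G$, choose as its \emph{witness} a vertex $y_{P'}$ adjacent to both of its ends. Let $J$ be $G[P]$ together with the chosen witnesses and their incident edges. Then $J$ is $K_h$-minor-free and has at most $|P|^2$ vertices. Every witness has degree less than $h$.

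Number the pairs of neighbors of each witness. For a fixed $i$, contract every witness that has an $i$-th pair into one member of that pair. This shows that $G[P]$, with all $i$-th pairs added as edges, is a minor of $J$. So the torso is a union of at most $h^2$ graphs without a $K_h$ minor. Each of its nonempty subgraphs therefore has a vertex of degree at most $\gamma=2h^2\kappa$. By repeatedly removing such a vertex, we orient the torso with out-degree at most $\gamma$.

Apply Theorem~\ref{thm:dhk} to $J$ with $k=(\gamma+1)q$, and let $V_1,\dots,V_k$ be the partition. Let $Z_i$ consist of the vertices $v\in P$ such that $V_i$ contains $v$ or the witness of an edge leaving $v$. Each vertex belongs to at most $\gamma+1$ of these sets. The lightest one, say $Z_P=Z_i$, thus has weight at most $\mu(P)/q$.

Consider a tree decomposition of $J-V_i$ of width $O(q)$. In each bag, replace every witness by its neighbors, and then delete $Z_i$. Bags grow by a factor of at most $h$. The bags containing a vertex $v\in P\setminus Z_i$ still form a subtree, because the subtree of each surviving witness adjacent to $v$ meets the original subtree of $v$. Every added torso edge with both ends outside $Z_i$ has its witness outside $V_i$, so it is covered by a bag. We have obtained a tree decomposition of width $O(q)$ of the torso minus $Z_P$.

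Choosing the witnesses takes constant time per child. The remaining work on a piece is polynomial in $|P|$ and $q$, and hence $q^{O(q)}$. There are at most $n$ pieces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deletion}]
Apply Lemmas~\ref{lem:pieces} and~\ref{lem:torso} with $q=3p$, and put $X=X'\cup\bigcup_PZ_P$. Then $\mu(X)\le\mu(V)/p$, and the running time is $p^{O(p)}n$.

For each piece $P$, take the tree decomposition of its torso minus $Z_P$, using one empty bag if nothing remains. Add $A_P\setminus X$ to all its bags. For a child $P'$, the set $(A_{P'}\cap P)\setminus X$ is a clique of the torso, so it lies in some bag. By Lemma~\ref{lem:pieces}(c), this bag contains all of $A_{P'}\setminus X$. Join it to any bag of $P'$. Join the trees of different root pieces arbitrarily.

By Lemma~\ref{lem:pieces}(b), every edge of $G-X$ is covered. Suppose that a vertex $v$ occurs in the decomposition of a piece $P'$ with $v\notin P'$. Then $v\in A_{P'}$, so $v$ lies in all bags of $P'$ and in the adjacent bag of the parent. Repeating this argument leads to the piece that contains $v$. Hence the bags containing $v$ form a subtree. The result is a tree decomposition of $G-X$ of width $O(q)+h=O(p)$.
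\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
Let $\mu(v)$ be the total absolute weight of the edges at $v$. Apply Theorem~\ref{thm:deletion} with $p=\lceil4/(c_h\eps)\rceil$. On graphs of treewidth $k$, \MaxQP{} can be solved exactly in $2^{O(k)}n$ time~\cite[Lemma 12]{HKNP}. Solve $G-X$ in this way and extend the solution arbitrarily. By \eqref{eq:extend} and Lemma~\ref{lem:opt}, the loss is at most $4W/p\le\eps\cdot\opt(G)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:corr}]
The optimum of \MaxCorr{} is at least $\opt(G)\ge c_hW$. Inequality \eqref{eq:extend} holds for clusterings too, since each edge contributes $\pm a_{u,v}$. On graphs of treewidth $k$, the standard dynamic program over the partitions of each bag solves \MaxCorr{} in $k^{O(k)}n$ time. The proof of Theorem~\ref{thm:minor} therefore applies.

For independent sets, let $\mu$ be the given nonnegative vertex weights. The graph is $(2\kappa+1)$-colorable, so the optimum is at least $\mu(V)/(2\kappa+1)$. Apply Theorem~\ref{thm:deletion} with $p=\lceil(2\kappa+1)/\eps\rceil$, and solve $G-X$ exactly in $2^{O(p)}n$ time. The loss is at most $\mu(X)$, which is at most $\eps$ times the optimum.
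\end{proof}

\section{Conclusion}

Excluding any fixed signed minor is enough for a deterministic linear-time approximation scheme for \MaxQP{} with arbitrary weights. The constants are large: the depth of our peelings is a polynomial in $1/\eps$ whose degree is exponential in $h$. We do not know whether the running times in Theorems~\ref{thm:main} and~\ref{thm:minor} can be lowered to $2^{O(1/\eps)}(n+m)$. Also, the set in Theorem~\ref{thm:deletion} depends on the weights, and it would be interesting to compute the whole partition of Theorem~\ref{thm:dhk} in linear time.

\appendix

\section{An Additive Algorithm for Balanced Instances}\label{app:fields}

We apply projected subgradient descent to the usual continuous relaxation of minimum cut, and then round at a threshold.

\begin{proof}[Proof of Lemma~\ref{lem:fields}]
A graph search finds an assignment under which all edges are good. Switch at its negative vertices, and negate their coefficients $b_u$. We may thus assume that all edge weights are positive. For $x\in\{-1,1\}^V$ the objective then equals $W-g(x)$, where
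\[
g(z)=\sum_{uv\in E}a_{u,v}|z_u-z_v|-\sum_ub_uz_u .
\]
The function $g$ is convex on $[-1,1]^V$.

Put $\delta_u=\sum_va_{u,v}$. If $|b_u|\ge\delta_u$, then moving $z_u$ to $\sgn(b_u)$, or to $1$ if $b_u=0$, never increases $g$. Fix all such coordinates and call the others \emph{free}. A free coordinate has $\delta_u>|b_u|\ge0$, and $g$ is $2\delta_u$-Lipschitz in it. Let $z^*$ minimize $g$ subject to the fixed coordinates, and write $\|z\|_\delta^2=\sum_{u\text{ free}}\delta_uz_u^2$.

Start from the point $z^0$ that is zero on all free coordinates. Given $z^t$, compute in linear time a subgradient $\xi$ of $g$ at $z^t$ with $|\xi_u|\le2\delta_u$ for all free $u$. For free $u$, let $z^{t+1}_u$ be the point of $[-1,1]$ nearest to $z^t_u-\xi_u/(2s\delta_u)$. Then
\begin{align*}
\|z^{t+1}-z^*\|_\delta^2
&\le\|z^t-z^*\|_\delta^2-\frac{\langle\xi,z^t-z^*\rangle}{s}+\sum_{u\text{ free}}\frac{\xi_u^2}{4s^2\delta_u}\\
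&\le\|z^t-z^*\|_\delta^2-\frac{g(z^t)-g(z^*)}{s}+\frac{2W}{s^2}.
\end{align*}
Sum over $t=0,\dots,s^2-1$ and use $\|z^0-z^*\|_\delta^2\le2W$. By convexity, the average $\bar z$ of these $s^2$ iterates satisfies $g(\bar z)\le g(z^*)+4W/s$. Round each coordinate of $\bar z$ to the nearest multiple of $1/s$. The resulting point $\hat z$ satisfies $g(\hat z)\le g(\bar z)+2W/s$.

Split $[-1,1]$ into $2s$ intervals of length $1/s$, and let $\theta$ be the midpoint of a uniformly random one. Set $x_u=1$ if $\hat z_u>\theta$, and $x_u=-1$ otherwise. Then $\mathbb E[x_u]=\hat z_u$ and $\mathbb E|x_u-x_v|=|\hat z_u-\hat z_v|$, so $\mathbb E[g(x)]=g(\hat z)$. Trying all $2s$ midpoints therefore finds an assignment with $g(x)\le g(z^*)+6W/s$. Since $g(z^*)$ is at most the minimum of $g$ on $\{-1,1\}^V$, this assignment has the required quality. The total time is $O(s^2(n+m))$.
\end{proof}

\end{document}
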